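# Bid-Independent Ranges Are Optimal for Strategyproof Generative Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative feed auctions obtain exact strategyproofness by hiding the bids from the model that proposes feeds and running VCG over its $K$ proposals. Advertisers have a single private parameter, so incentives do not force this design. We show that it is nevertheless worst-case optimal, up to constant factors, among all deterministic or universally truthful mechanisms under whole-feed externalities.

With $M$ independent advertisers and $K$ at least a fixed polynomial in $M$, the largest fraction of a bid-aware generator's welfare that $K$ feed evaluations can guarantee is $\Theta(\min\{1,\sqrt{\log K/M}\})$. For a fixed bid distribution and $m$ ads per feed, the largest fraction of the generator's gain from seeing the bids is $\Theta(\min\{1,\sqrt{\log K/m}\})$, however large the candidate pool. Both rates are attained by running the generator on $K$ bid profiles sampled from the prior. The lower bounds allow unlimited offline training of a polynomial-size model, and the second also applies to mechanisms with small regret. Under the Learning with Errors assumption, a polynomial loss persists when the click model is fully known.

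## 1 Introduction

A generative feed model chooses and orders ads and organic posts together, so that it can exploit the effect of each item on its surroundings. If the model sees the bids, a higher bid may move an ad into a worse context and lower its click-through rate (CTR). No transfers can make such a rule strategyproof. Elahi et al. [1] avoid this problem with *Maximal-in-Range Transformers* (MIRT). Their transformer proposes $K$ feeds without seeing the bids, and the auction picks the best proposal.

This design lets the bids influence the feed through only $\log_2K$ bits. Strategyproofness seems to ask for much less, namely that each ad's CTR be monotone in its own bid. For example, one can remove the ads that bid below a reserve and show the remaining ads, without their bids, to any generator. This is strategyproof and can produce exponentially many feeds. We therefore ask how much welfare a range of size $K$ can retain, and whether any strategyproof mechanism with the same serving budget can guarantee more.

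**Our Contributions.** Section 2 defines a class of mechanisms that contains MIRT, bid-aware neural auctions and adaptive search. Section 3 gives welfare guarantees for ranges sampled from an arbitrary generator. Two of these guarantees depend on the number of displayed ads and not on the size of the pool. Section 4 proves matching lower bounds for every strategyproof mechanism in the class. It also shows that keeping a constant share of the gain from seeing the bids can require either exponential resources or regret equal to a constant share of total welfare.

### 1.1 Related Work

**Black-box reductions.** Hartline and Lucier [2] convert any single-parameter algorithm into a Bayesian incentive compatible mechanism with almost no loss of expected welfare. They ask whether ex post truthfulness admits a similar reduction, and whether the two notions differ in approximability. Chawla, Immorlica and Lucier [3] and Pass and Seth [4] rule out reductions that preserve *worst-case* approximation ratios.

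For expected welfare, Gergatsouli, Lucier and Tzamos [5] prove a polynomial loss for maximal-in-distributional-range mechanisms and conjecture that dominant-strategy reductions are impossible as well. Banihashem, Hajiaghayi and Lucier [6] prove an additive loss of $\Omega(M^{9/50})$ for truthful-in-expectation mechanisms, and leave multiplicative losses open. Both papers allow free disposal of service. We determine the multiplicative loss up to constants for universal truthfulness, the notion that MIRT satisfies, in environments that need not allow free disposal.

**Ranges and solution portfolios.** Maximal-in-range mechanisms go back to Nisan and Ronen [7]. Drygala et al. [8] approximate the best portfolio of $K$ solutions under a matroid constraint. We instead compare a portfolio with an unrestricted bid-aware rule. Theorem 3 adapts the decision-list compression argument of Lovett, Wu and Zhang [9].

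**Techniques.** Lemma 1 is the likelihood-encoder argument from information theory [10]. The proof of Theorem 2 uses posterior resampling, as in [11]. Lemma 3 uses the standard multi-instance method for algorithms with advice; see, for example, [12].

## 2 Model and Preliminaries

Fix a user context. There are $M$ advertisers and a finite set $\mathcal X$ of feeds. Feed $x$ displays a set $A(x)$ of at most $m$ ads. An *engagement model* assigns to $x$ an organic welfare $h(x)\ge0$ and CTRs $q(x)\in[0,1]^M$ that vanish outside $A(x)$. Externalities are otherwise arbitrary. Welfare is
$$V(x,b)=h(x)+\langle b,q(x)\rangle .$$
Values $B_i\in[0,1]$ are independent, with laws $F_i$ and means $\mu_i$. Write $F=\prod_iF_i$ and $V_{\max}=\max_xV(x,\mathbf 1)$.

### 2.1 Generators and sampled ranges

A *generator* $G$ is any map from bids to feeds, possibly randomized. Let $W=\mathbb E\,V(G(B),B)$, and let $\pi$ be the law of $G(B)$.

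The *sampled range* consists of the outputs $X_1,\dots,X_K$ of $G$ on $K$ fresh draws from $F$. VCG over this range is strategyproof for every realization of the draws. Its expected welfare is
$$W_K=\mathbb E\max_{k\le K}V(X_k,B).$$
Thus $W_1$ is the generator's welfare when it is given unrelated bids. Its *lift* $\Delta=W-W_1$ is its gain from seeing the true bids. For any coupling of $X\sim\pi$ with $B\sim F$,
$$\mathbb E\,V(X,B)=W_1+\mathbb E\langle B-\mu,q(X)\rangle.\tag{1}$$

### 2.2 Mechanisms, transfers and regret

A *$(K,S)$-mechanism* knows $\mathcal X$, $F$ and $G$, has unlimited computation, and draws a random seed. It has two phases.

- **Training.** It reads the entire engagement model and stores $S$ bits.
- **Serving.** Given the seed, the stored bits and the bids, it evaluates $(q(x),h(x))$ on at most $K$ adaptively chosen feeds. It then outputs any feed and any transfers.

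The sampled range is a $(K,0)$-mechanism. MIRT is a $(K,S)$-mechanism when its weights occupy $S$ bits. Throughout, $K\ge2$.

Utilities are quasilinear. For a fixed seed, let $\operatorname{rgt}_i(b)$ be the most that advertiser $i$ can gain by misreporting at profile $b$. The total expected regret is $\Psi=\mathbb E\sum_i\operatorname{rgt}_i(B)$. A mechanism is *strategyproof*, or universally truthful, if all regrets vanish for every seed. We write $\operatorname{Wel}$ for its expected welfare under truthful bidding, and put
$$\rho(K,n)=\min\bigl\{1,\sqrt{\ln K/n}\bigr\},\qquad L=\ln\bigl(4(K+1)(S+1)\bigr).$$

## 3 Welfare of Sampled Ranges

The results of this section hold for every generator and engagement model. Proofs are in Appendix A.

**Theorem 1 (Total welfare).** For all independent priors,
$$W_K\ \ge\ \tfrac19\,\rho(K,M)\,W-V_{\max}K^{-1/4}.$$

When organic content supplies most of the welfare, lift is the more informative benchmark.

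**Theorem 2 (Lift).** If every $F_i$ has variance at least $v$, then
$$W_K-W_1\ \ge\ \tfrac v5\,\rho(K,m)\,\Delta-V_{\max}K^{-1/2}.$$

**Theorem 3 (Large ranges).** Suppose the support of each $F_i$ is partitioned into cells of diameter at most $\varepsilon$ and probability at least $p$. Then
$$W_K\ \ge\ W-\varepsilon m-V_{\max}\sqrt{(4/p)^m/K}.$$
For uniform bids this gives $W-W_K\le(8m+V_{\max})K^{-1/(m+2)}$. There are instances with uniform bids in which every range of size $K$ loses $\Omega(mK^{-1/m})$.

Neither Theorem 2 nor Theorem 3 involves $M$, although $G$ may use all $M$ bids in an arbitrary way.

**Proof Idea.**

1. **From couplings to ranges (Lemma 1).** A sampled range can imitate any coupling of $\pi$ with $F$ whose likelihood ratio is usually below $K$. It is therefore enough to find a weakly dependent coupling with high welfare.
2. **Adding noise (Theorem 1).** We pass each bid through a noisy channel adapted to its prior.
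3. **Comparing two couplings (Theorem 2).** We first draw a feed, and then draw bids that slightly favor the ads it treats unusually well. If its CTRs remain uncertain given these bids, this process has produced lift. Otherwise, a feed drawn from the posterior is a good substitute for the original one.
4. **Using priority orders (Theorem 3).** We replace $G$ by a mixture of priority rules with the same output law. Each rule concentrates on few feeds.

## 4 Limits of Bid-Aware Mechanisms

Proofs for this section are in Appendix B.

**Theorem 4 (Total welfare).** Let $L\le M/4$. There are a prior, a generator and a finite family of engagement models, each with $V_{\max}\le12W$, such that every strategyproof $(K,S)$-mechanism satisfies
$$\operatorname{Wel}\le40\sqrt{L/M}\;W$$
on some member of the family.

**Theorem 5 (Lift and regret).** Let $M=m$, and fix any independent priors with variances at least $v$. There are a generator and a finite family of engagement models, each with $V_{\max}\le m$ and $\Delta\ge vm/12$, such that every $(K,S)$-mechanism satisfies
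$$\operatorname{Wel}-W_1\le\sqrt{mL}+\Psi$$
on some member of the family.

In particular, a mechanism with $K,S=2^{o(m)}$ that keeps half the lift throughout this family has $\Psi\ge(v/24-o(1))m$ on some member. Additional training cannot remove this regret.

Combining the two sections gives our main result.

**Corollary 6 (Optimality of ranges).** Let $S\le K^{O(1)}$, and let $C$ be a sufficiently large constant.

1. For $K\ge CM^2$, consider all instances with $V_{\max}\le12W$. The largest fraction of $W$ that strategyproof $(K,S)$-mechanisms can guarantee is $\Theta(\rho(K,M))$.
2. Fix a common bid distribution with variance $v>0$, on which the constants may depend. For $K\ge Cm$, consider all instances with $V_{\max}\le12\Delta/v$ and any pool size. The largest fraction of $\Delta$ that they can guarantee is $\Theta(\rho(K,m))$.

The sampled range attains both rates.

The obstruction remains when the mechanism receives the code of the engagement model.

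**Theorem 7 (Known engagement models).** Assume that Learning with Errors (LWE) is hard for polynomial-size circuits. There is an efficiently samplable family of polynomial-time engagement models, with independent Bernoulli bids, such that:

1. a polynomial-time truthful-in-expectation mechanism obtains at least a quarter of the optimal expected welfare;
2. every polynomial-time strategyproof mechanism obtains, on average over the family, at most an $M^{-\Omega(1)}$ fraction of it.

This answers the separation question of [2] when ex post truthfulness is read as universal truthfulness.

**Proof Idea.**

1. **Strategyproofness is ordinal (Lemma 2).** If an ad's CTR is monotone in its bid, then so is every nondecreasing function of that CTR.
2. **Promotion is a favorable gamble.** Our CTRs take three values, $0<\delta<1$, with ranks $-1,0,1$. Promoting an ad moves it from $\delta$ to either $0$ or $1$, depending on the whole feed. This raises its average CTR but leaves its average rank unchanged.
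3. **Truthful gains require search (Lemma 3).** The generator profits by promoting high bidders. A strategyproof mechanism can profit only if the *ranks* correlate with the bids. At finding such a feed, adaptive search obeys the same bound as blind sampling.

## 5 Discussion and Conclusion

Under arbitrary externalities, hiding the bids from the generator costs only a constant factor in the best worst-case strategyproof guarantee. For uniform bids, $V_{\max}=O(m)$ and $\Delta=\Omega(m)$, Theorems 3 and 5 show that a budget of $2^{\Theta(m)}$ is sufficient and, in the worst case, necessary to retain any fixed share $\alpha\in(0,1)$ of the lift.

The lower bounds leave two routes to better mechanisms. First, our hard externalities are global, so the local models used in the experiments of [1] may permit more. Second, the bounds do not cover truthfulness in expectation, and so they do not settle the conjecture of [5] in that form. Theorem 7 shows that this relaxation can be worth a polynomial factor.

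## References

1. A. Elahi, E. Soumalias, J. C. N. Liang, D. Yao, M. J. Curry. MIRT: Transformers for truthful generative auctions with whole-feed permutation externalities. arXiv preprint, October 2026.
2. J. Hartline, B. Lucier. Bayesian algorithmic mechanism design. STOC 2010.
3. S. Chawla, N. Immorlica, B. Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067.
4. R. Pass, K. Seth. On the impossibility of black-box transformations in mechanism design. SAGT 2014.
5. E. Gergatsouli, B. Lucier, C. Tzamos. The complexity of black-box mechanism design with priors. EC 2019.
6. K. Banihashem, M. T. Hajiaghayi, B. Lucier. Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189.
7. N. Nisan, A. Ronen. Computationally feasible VCG mechanisms. JAIR, 2007.
8. M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, S. Vassilvitskii. Data-driven solution portfolios. ITCS 2025.
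9. S. Lovett, K. Wu, J. Zhang. Decision list compression by mild random restrictions. STOC 2020.
10. M. H. Yassaee, M. R. Aref, A. Gohari. A technique for deriving one-shot achievability results in network information theory. ISIT 2013.
11. E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A Bayesian proof of the spread lemma. Random Structures & Algorithms, 2025.
12. K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS 2020.
13. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
14. C. Peikert, S. Shiehian. Noninteractive zero knowledge for NP from (plain) learning with errors. CRYPTO 2019.
15. M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. JCSS, 2001.

## Appendix A: Proofs From Section 3

Suppose $(U,U')$ has density $\ell$ with respect to the product of its marginals. Write $\mathbb E_\otimes$ for expectation under that product, and define
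$$J(U;U')=\mathbb E_\otimes\frac{\ell^2}{K+\ell}.$$
The function $t^2/(K+t)$ is convex, so $J$ is an $f$-divergence up to an additive constant. It is symmetric in its two variables. We use three properties.

- **Data processing.** Passing either variable through a random map cannot increase $J$.
- **Convexity.** If $\tau$ is independent of $U'$, then $J(U;U')$ is at most the average of its values conditional on $\tau$.
- **Moments.** For $\theta\in[0,1]$, the inequality $\ell/(K+\ell)\le(\ell/K)^\theta$ gives
$$J\le K^{-\theta}\,\mathbb E_\otimes\ell^{1+\theta}.\tag{2}$$

**Lemma 1.** For every coupling of $X\sim\pi$ with $B\sim F$,
$$W_K\ge\mathbb E\,V(X,B)-V_{\max}J(X;B).$$

*Proof.* Let $\ell$ be the density of the coupling. Draw $X_1,\dots,X_K$ independently of $B$, and put $\ell_k=\ell(X_k,B)$. Given $B$, the $\ell_k$ are independent with mean one. A maximum dominates a weighted average, so, with $0/0=0$,
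$$W_K\ge K\,\mathbb E\frac{V(X_1,B)\,\ell_1}{\ell_1+\dots+\ell_K}\ge\mathbb E_\otimes\frac{K\,V\ell}{\ell+K-1}\ge\mathbb E_\otimes[V\ell]-V_{\max}\,\mathbb E_\otimes\frac{\ell^2}{K+\ell}.$$
The middle step is Jensen's inequality applied to $\ell_2+\dots+\ell_K$. ∎

### Proof of Theorem 1

Let $s=\min\{1/2,\sqrt{\ln K/(20M)}\}$, so that $s/2\ge\rho(K,M)/9$. Coordinates with $\mu_i=0$ are constant and can be ignored. For each other coordinate, divide the values into a bottom class $[0,\mu_i/s)$ and classes $[2^j\mu_i/s,\,2^{j+1}\mu_i/s)$ for $j\ge0$. By Markov's inequality, class $j$ has probability $p_j\le s2^{-j}$.

Draw $B'\sim F$ and set $X=G(B')$. Independently for each $i$, with probability $s$ draw $B_i$ from $F_i$ conditioned on the class of $B_i'$. Otherwise draw it from $F_i$. Then $B\sim F$.

*Welfare.* If $B_i'$ is in the bottom class, then $\mathbb E[B_i\mid B']\ge(1-s)\mu_i\ge sB_i'/2$. The same final bound holds in every other class, because its values differ by a factor of at most two. Hence $\mathbb E\,V(X,B)\ge sW/2$.

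*Dependence.* The pair $(B_i',B_i)$ has density $1+u$. Here $u=-s$ if the two classes differ, and $u=s(1/p-1)$ if both values lie in one class of probability $p$. Also $\mathbb E_\otimes u=0$.

The remainder $(1+u)^{3/2}-1-\frac32u$ is at most $u^2/2$ for $u\ge-1$, because $\sqrt{1+u}\le1+u/2$. For $u\ge0$ it is at most $u^{3/2}$, by comparing derivatives. Use the first bound when the classes differ or both are the bottom class, and the second otherwise:
$$\mathbb E_\otimes(1+u)^{3/2}\le1+\frac{s^2}2+\frac{s^2}2+\sum_{j\ge0}s^{3/2}p_j^{1/2}\le1+s^2+s^2\sum_{j\ge0}2^{-j/2}\le1+5s^2.$$
By data processing and (2),
$$J(X;B)\le J(B';B)\le K^{-1/2}e^{5s^2M}\le K^{-1/4}.$$
Lemma 1 completes the proof. ∎

### Proof of Theorem 2

Since $W_K\ge W_1$, we may assume $\Delta\ge0$. Let $s=\rho(K,m)$. Draw $B^*\sim F$ and set $X=G(B^*)$.

*A random record of $X$.* We construct a new profile $B$ in $M$ steps, using only $X$ and fresh randomness. Let $H_t$ denote the indices and values drawn through step $t$. Define
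$$d_{t,i}(x)=\sum_{x'}\Pr(X=x'\mid H_{t-1})\,\operatorname{sign}\bigl(q_i(x)-q_i(x')\bigr),$$
where $\operatorname{sign}(0)=0$. Antisymmetry, and the fact that two feeds display at most $2m$ ads, give
$$\mathbb E[d_{t,i}(X)\mid H_{t-1}]=0,\qquad|d_{t,i}(x)|\le1,\qquad\sum_i|d_{t,i}(x)|\le2m.\tag{3}$$

At step $t$, choose $I_t$ uniformly from $[M]$. If $i=I_t$ has not appeared before, draw $B_i$ with density
$$y\mapsto1+s(y-\mu_i)\,d_{t,i}(X)\tag{4}$$
relative to $F_i$. This function is nonnegative and integrates to one. After step $M$, draw all missing coordinates from their priors, and let $H$ be the complete record. By (3), each new coordinate has law $F_i$ given the preceding record. Thus $B\sim F$.

*Dependence.* The density $\ell$ of $(X,H)$ is the product of the factors (4). Work under the product of the marginals, and condition on $X=x$ and $H_{t-1}$. Since $\operatorname{Var}(B_i)\le1/4$, the factor at step $t$ has second moment at most
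$$1+\frac{s^2}{4M}\sum_id_{t,i}(x)^2\le1+\frac{s^2m}{2M}.$$
Therefore $\mathbb E_\otimes\ell^2\le e^{s^2m/2}\le\sqrt K$, and (2) gives $J(X;H)\le K^{-1/2}$.

*Remaining uncertainty.* Let $D_i(t)$ be the expected absolute difference of $q_i$ between two independent draws from the posterior of $X$ given $H_t$. Writing $P_t(a)=\Pr(q_i(X)>a\mid H_t)$, we have
$$D_i(t)=2\int_0^1P_t(a)\bigl(1-P_t(a)\bigr)\,da.$$
The index $I_t$ is independent of $(X,H_{t-1})$. Concavity therefore gives $\mathbb E[D_i(t)\mid H_{t-1},I_t]\le D_i(t-1)$.

Let $T_i$ be the first step at which $i$ is chosen, or $\infty$ if there is none. Set
$$a_i=\sum_{t=1}^M\mathbb E[D_i(t-1);\,T_i=t].$$
The preceding inequality gives $\mathbb E[D_i(M);\,T_i\le M]\le a_i$. For each $t\le M$ it also gives
$$\mathbb E[D_i(M);\,T_i>M]\le\mathbb E[D_i(t-1);\,T_i\ge t]=M\,\mathbb E[D_i(t-1);\,T_i=t].$$
Averaging over $t$ bounds the left side by $a_i$. Consequently,
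$$D:=\sum_i\mathbb E\,D_i(M)\le2\sum_ia_i.$$

*The first coupling.* By symmetry, $\mathbb E[d_{t,i}(X)q_i(X)\mid H_{t-1}]=D_i(t-1)/2$. Using (4),
$$\mathbb E\langle B-\mu,q(X)\rangle=\frac s2\sum_i\operatorname{Var}(B_i)\,a_i\ge\frac{sv}4D.$$
Moreover, $J(X;B)\le J(X;H)$.

*The second coupling.* Draw $X'$ afresh from the posterior of $X$ given $H$, which equals the posterior given $H_M$. Then $X'\sim\pi$ and $\mathbb E\|q(X)-q(X')\|_1=D$. Since $|B_i^*-\mu_i|\le1$,
$$\mathbb E\langle B^*-\mu,q(X')\rangle\ge\Delta-D.$$
The variables $B^*,X,H,X'$ form a Markov chain, so $J(X';B^*)\le J(X;H)$.

Applying (1) and Lemma 1 to the better coupling gives
$$W_K-W_1+V_{\max}K^{-1/2}\ge\max\Bigl\{\frac{sv}4D,\ \Delta-D\Bigr\}\ge\frac{sv}{4+sv}\,\Delta\ge\frac{sv}5\,\Delta.\qquad∎$$

### Proof of Theorem 3

A *pattern* $\omega$ consists of a feed and one cell for each ad it displays. Write $A(\omega)$ for these ads. A profile *matches* $\omega$ if its bids on $A(\omega)$ lie in the specified cells. This has probability $P_\omega\ge p^m$. Let $\nu$ be the law of the pattern determined by $(G(B),B)$.

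*Reduction to priority rules.* For a set $\mathcal P$ of patterns, let $g(\mathcal P)$ be the probability that $B$ matches some member. The function $g$ is monotone and submodular, with $g(\emptyset)=0$. Also $\nu(\mathcal P)\le g(\mathcal P)$, with equality for the set of all patterns. Thus $\nu$ lies in the base polytope of $g$.

By Edmonds' theorem [13], the vertices of this polytope are the vectors of marginal increments of $g$ along linear orders. The vertex for an order $\tau$ is the law $\nu_\tau$ of $\omega_\tau(B)$, the first pattern in $\tau$ that $B$ matches. Hence there is a random order $\tau$, independent of $B$, for which $\omega_\tau(B)\sim\nu$.

Let $X$ be the feed of this pattern. Then $X\sim\pi$. A pattern determines welfare to within $\varepsilon m$ on matching profiles, so $\mathbb E\,V(X,B)\ge W-\varepsilon m$. Data processing, convexity and (2) give
$$J(X;B)\le K^{-1/2}\max_\tau\sum_\omega\sqrt{\nu_\tau(\omega)}.\tag{5}$$

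*Bounding a priority rule.* Fix $\tau$ and write $\nu_\tau(\omega)=P_\omega\beta_\omega$. For $E\subseteq[M]\setminus A(\omega)$, define $\gamma_\omega(E)$ as follows. It is the probability, given that $B$ matches $\omega$, that $B$ matches no earlier pattern whose ads lie in $A(\omega)\cup E$.

The conditioning fixes the cells on $A(\omega)$. The events for $E$ and for its complement $E'$ in $[M]\setminus A(\omega)$ are therefore independent. Both occur if $\omega$ is the first match, so
$$\sqrt{\beta_\omega}\le\sqrt{\gamma_\omega(E)\gamma_\omega(E')}\le\tfrac12\bigl(\gamma_\omega(E)+\gamma_\omega(E')\bigr).$$
Thus $\sqrt{\beta_\omega}\le\bar\gamma_\omega$, the average of $\gamma_\omega(E)$ over all $E$.

Now choose a uniformly random $U\subseteq[M]$. The probability that $\omega$ is the first matched pattern among those with ads in $U$ equals $2^{-|A(\omega)|}P_\omega\bar\gamma_\omega$. These events are disjoint, so
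$$\sum_\omega\sqrt{P_\omega\beta_\omega}\le p^{-m/2}\sum_\omega P_\omega\bar\gamma_\omega\le p^{-m/2}2^m.$$
Together with (5) and Lemma 1, this proves the main inequality.

*Uniform bids.* Take $n=\lfloor K^{1/(m+2)}/4\rfloor$ equal cells. If $n\ge1$, then $\varepsilon=p=1/n\le8K^{-1/(m+2)}$ and $(4n)^m/K\le K^{-2/(m+2)}$. If $n=0$, the claim follows from $W-W_K\le m$.

For the converse, let every set of $m$ ads form a feed with unit CTRs, and let $G$ display the highest bidders. Then $W\to m$ as $M\to\infty$. A fixed feed has welfare at least $m-t$ with probability at most $t^m/m!\le(et/m)^m$. For $t=(m/e)(2K)^{-1/m}$, a union bound shows that any $K$ feeds yield expected welfare at most $m-t/2$. ∎

## Appendix B: Proofs From Section 4

**Lemma 2.** Let $y_i$ be the CTR that a mechanism delivers to advertiser $i$. For every $\delta>0$,
$$\sum_i\mathbb E\bigl[(B_i-\mu_i)\min\{y_i,\delta\}\bigr]\ge-\Psi.$$

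*Proof.* Fix the seed and the other bids. Add the gains from reporting $t$ at value $s$ and from reporting $s$ at value $t$. The transfers cancel, leaving
$$(s-t)\bigl(y_i(s)-y_i(t)\bigr)\ge-\operatorname{rgt}_i(s)-\operatorname{rgt}_i(t).$$
The same inequality holds for $\min\{y_i,\delta\}$, because truncation is nondecreasing and $1$-Lipschitz. Average over independent $s,t\sim F_i$ and divide by two. Then average over the seed and the other bids, and sum over $i$. ∎

**The hard instances.** There are $M$ ads and $M+2$ organic posts $o_1,\dots,o_M,o_+,o_-$. Every ordering of these items is a feed. Fix a cap $r\le M$ and a level $\delta\in(0,1/2]$.

The *promoted set* $z(x)$ consists of those $i$ for which ad $i$ precedes $o_i$, provided there are at most $r$ of them. Otherwise $z(x)=\emptyset$. Let $\sigma(x)=1$ if $o_+$ precedes $o_-$, and $\sigma(x)=-1$ otherwise.

A table $c$ assigns a vector $c(z)\in\{-1,1\}^M$ to each set $z$. The *rank* of ad $i$ is
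$$\xi_i(x)=\sigma(x)\,c_i(z(x))\,\mathbf 1\{i\in z(x)\}.$$
Its CTR is $0$, $\delta$ or $1$ when its rank is $-1$, $0$ or $1$, respectively.

Our generators choose $z$ from the bids and choose $\sigma$ uniformly. For every table, a promoted ad then has expected CTR $1/2$, and every other ad has CTR $\delta$. Organic welfare will be a function of the ranks, so evaluating $x$ reveals nothing beyond $c(z(x))$.

**Lemma 3.** Let $c$ be uniformly random, and let $Y(b,\xi)$ be a bounded score. Suppose that $\mathbb E\,e^{Y}\le e^u$ in both of the following cases:

1. the feed and table are fixed, and the bids are drawn from $F$;
2. the feed and bids are fixed, and the table is random.

Then the output $x$ of any $(K,S)$-mechanism satisfies $\mathbb E\,Y(B,\xi(x))\le u+L$.

*Proof.* Fix the seed and let $N=S+1$. Count the output as an extra evaluation, and let each evaluation reveal its entire table entry.

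Fix a string $w\in\{0,1\}^S$. Run the serving phase with $w$ on $N$ independent bid profiles, using the same table. Let $Y_j^w$ be the score in run $j$. Then $e^{Y_j^w}$ is at most the sum of $e^Y$, at the $j$th profile, over both signs and all entries revealed by the end of run $j$. There are at most $N(K+1)$ such entries.

Condition on the earlier runs. An entry revealed earlier is independent of the new bids, so case 1 applies to its terms. An entry first revealed in run $j$ is uniform given everything seen before it, so case 2 applies. Hence
$$\mathbb E\exp\Bigl(\sum_{j\le N}Y_j^w\Bigr)\le\bigl(2N(K+1)e^u\bigr)^N.$$
The string produced by training is one of the $2^S$ choices of $w$. Summing over $w$ and applying Jensen's inequality gives
$$N\,\mathbb EY\le S\ln2+N\bigl(u+\ln(2N(K+1))\bigr)\le N(u+L).\qquad∎$$

### Proof of Theorem 4

Take $h=0$, Bernoulli$(p)$ bids and $\delta=p$, where $p\le1/2$ and $k:=pM\ge1$. Set $r=\lceil k\rceil\le2k$. The generator promotes the bidders with value one, keeping the first $r$ if there are more.

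Writing $Z=\sum_iB_i$, we have
$$W\ge\tfrac12\mathbb E\min\{Z,k\}=\tfrac12\bigl(k-\tfrac12\mathbb E|Z-k|\bigr)\ge\tfrac12\bigl(k-\tfrac12\sqrt k\bigr)\ge\frac k4.$$
Also $V_{\max}\le r+pM\le3k\le12W$.

For a strategyproof mechanism, put $N^\pm=\sum_iB_i\mathbf 1\{\xi_i=\pm1\}$. Since $\min\{q_i,\delta\}=\delta(1-\mathbf 1\{\xi_i=-1\})$, Lemma 2 gives $\mathbb EN^-\le p\sum_i\Pr(\xi_i=-1)\le pr$. Thus, for every table,
$$\mathbb EN^-\le2p^2M,\qquad\operatorname{Wel}\le p^2M+\mathbb EN^+.\tag{6}$$

Choose $p=\sqrt{L/M}$, which meets the conditions above, and let $Y=\ln(3/2)\,(N^+-2N^-)$. In case 1 of Lemma 3, $\mathbb E\,e^Y\le(1+p/2)^r\le e^L$. In case 2, each promoted bidder with value one contributes a factor $\frac12(\frac32+\frac49)<1$. Hence $\mathbb EY\le2L$.

Averaging (6) over tables now gives
$$\mathbb EN^+\le\frac{2L}{\ln(3/2)}+4L\le9L.$$
Some table therefore has $\operatorname{Wel}\le10L=10pk\le40pW$. ∎

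### Proof of Theorem 5

Take $r=M=m$ and $\delta=1/3$. Give post $o_i$ value $\mu_i$ and engagement rate $1-q_i(x)$, and give $o_\pm$ value zero. Then
$$V(x,b)=\sum_i\mu_i+\langle b-\mu,q(x)\rangle,\qquad V_{\max}\le m,\qquad W_1=\sum_i\mu_i.$$
The generator promotes $\{i:b_i>\mu_i\}$. Its lift is
$$\Delta=\tfrac16\sum_i\mathbb E(B_i-\mu_i)_+=\tfrac1{12}\sum_i\mathbb E|B_i-\mu_i|\ge\frac{vm}{12}.$$

At each of the three ranks, $q_i=\frac23+\frac23\xi_i-\min\{q_i,\frac13\}$. Lemma 2 therefore gives, for every table,
$$\operatorname{Wel}-W_1-\Psi\le\tfrac23\,\mathbb E\langle B-\mu,\xi\rangle.$$
Let $Y=\lambda\langle b-\mu,\xi\rangle$ with $\lambda=\sqrt{2L/m}$. By Hoeffding's lemma, both cases of Lemma 3 hold with $u=\lambda^2m/2=L$. Thus $\mathbb E\langle B-\mu,\xi\rangle\le\sqrt{2mL}$ on average over tables. Since $\frac23\sqrt2<1$, some table satisfies the claim. ∎

### Proof of Corollary 6

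Under the stated conditions on $K$ and $V_{\max}$, the additive terms in Theorems 1 and 2 are at most half the main terms. This gives the guarantees.

Since $L=O(\log K)$, Theorems 4 and 5 give matching bounds when $L\le M/4$ and $L\le m$, respectively. In the remaining cases $\rho=\Theta(1)$, so a constant bound suffices. For part 1, use an instance with one feed and only organic welfare. For part 2, no mechanism has lift above $m\le12\Delta/v$ on the instances of Theorem 5. ∎

### Proof of Theorem 7

We use two published results. Let $\lambda$ be the security parameter.

- **Correlation-intractable hashing [14].** Under LWE there is a polynomially bounded output length $n=n(\lambda)\ge\lambda$ with the following property. For all polynomially bounded $M$ and $T$, there is an efficiently samplable and computable keyed family $\mathsf H_\kappa:\{0,1\}^M\to\{0,1\}^n$. For every sequence of size-$T$ circuits $f$ fixed independently of the key, a polynomial-size adversary given $\kappa$ finds $z$ with $\mathsf H_\kappa(z)=f(z)$ only with negligible probability.
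- **List decoding [15].** There is a polynomial-time encoding $\operatorname{Enc}:\{0,1\}^n\to\{-1,1\}^M$, with $n\le M\le n^{O(1)}$. Given $w\in\{-1,1\}^M$, one can list in polynomial time all $y$ with $\langle w,\operatorname{Enc}(y)\rangle\ge M/n^2$.

Use the construction of Theorem 4 with $p=1/n$ and
$$c(z)=\operatorname{Enc}(\mathsf H_\kappa(z)).$$
The mechanism receives $\kappa$, and hence the full engagement model.

The generator's expected CTR for each advertiser is monotone in that advertiser's bid, so the usual single-parameter transfers make it truthful in expectation. Its welfare is at least $k/4$, while the optimum is at most $\mathbb E\sum_iB_i=k$. This proves part 1.

For part 2, suppose the mechanism outputs a feed with promoted set $z$ and sign $\sigma$ at bids $b$. Let $w$ be the indicator vector of $\{i\in z:b_i=1\}$. Then
$$N^+-N^-=\sigma\langle w,c(z)\rangle=\tfrac\sigma2\bigl(\langle2w-\mathbf 1,c(z)\rangle+\langle\mathbf 1,c(z)\rangle\bigr).$$
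If this is at least $p^2M$, then $\mathsf H_\kappa(z)$ appears in the list obtained by decoding the four words $\pm(2w-\mathbf 1)$ and $\pm\mathbf 1$.

Let $f_{b,j}(z)$ be the $j$th entry of this list, or zero if there is no such entry. The list has polynomial length, and these functions have circuits of a common polynomial size. Choose $T$ to be that size. If $N^+-N^-\ge p^2M$ held with non-negligible probability, averaging would fix $b$ and $j$ for which the mechanism finds $\mathsf H_\kappa(z)=f_{b,j}(z)$ with non-negligible probability. This contradicts correlation intractability.

Consequently, averaging over keys, $\mathbb E[N^+-N^-]\le2p^2M$ for all large $\lambda$. By (6), the average welfare is at most $5p^2M=5k/n$. The optimum is at least $k/4$ for every key, so the average fraction obtained is at most $20/n=M^{-\Omega(1)}$. ∎
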